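# The Price of Mean Sojourn Times in Mobility-Aware Proactive Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to make proactive caching mobility-aware is to model each mobile terminal (MT) by a Markov renewal process and replace its random sojourn times by their means. We determine exactly how much hit ratio this can cost under most popular caching (MPC). For sojourn times that are new better than used in expectation, the worst-case loss is $1/e$ when each MT makes one handover. With two handovers it rises to an explicit constant, about $0.508$, and further handovers do not increase it. We then show that this increase can be avoided with no additional information. Capping each mean at the window length and replacing the prediction window by a fixed trapezoid gives a worst-case loss of exactly $1/e$ for any number of handovers. No predictor based on routes and mean sojourn times gives MPC a better guarantee, even for one handover. For arbitrary sojourn laws, truncated means give a worst-case loss of exactly $1/\sqrt e$.

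## I. Introduction

A proactive cache is filled before the requests arrive. When users move, the demand in a cell depends on how long each of them will be there, so the placement is only as good as the predicted residence times. Sojourn time distributions are hard to learn for every user and cell, and it is tempting to keep only their means. This paper quantifies the cost of doing so and finds a minimax-optimal way for MPC to use the means.

### A. Background

Mobility-aware placement has been studied for Markov chain movement [2] and for inter-contact models [3]. Semi-Markov models allow general sojourn laws [4] and were applied to proactive caching in [5]. Ye, Xiao and Skoglund [1] combine such a model with decentralized preference learning. They predict the first handover of an MT from its average sojourn time, weight its requests by the resulting residence times, and apply MPC. They assess this prediction on real traces.

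Guarantees based on means are known in other settings. A lifetime that is new better than used in expectation (NBUE) is less variable than the exponential law with the same mean, and this property passes to sums [6], [7]. NBUE assumptions give performance bounds for scheduling by mean processing times [8], and truncated means are used for the stochastic knapsack problem [9]. In robust optimization, solving for a central scenario approximates the minimax regret [10]. We know of no earlier sharp bound on the hit ratio lost by using mean sojourn times.

### B. Motivation

The classical inequalities control a single sojourn. Along a route, however, an error in one sojourn shifts every later visit. Each cell then ranks files by summing these errors over many MTs. It is therefore unclear whether the loss accumulates with the number of handovers, and whether substituting the means is the right way to use them.

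Our contributions are the following.

- We find the exact worst-case loss of the mean-sojourn rule for every number of handovers. It is $1/e$ for one handover, and one constant above $1/2$ for every larger number.
- We construct a tapered predictor from the same inputs whose worst-case loss is $1/e$ for any number of handovers. We prove that this is optimal for MPC.
- We show that the means alone guarantee nothing without an assumption on the sojourn laws, and we find the exact loss when truncated means are used instead.

Section II gives the model and analyzes the mean-sojourn rule. Section III presents the tapered predictor. Section IV works through an example and treats general sojourn laws, and Section V concludes. The longer proofs are in the appendices.

## II. System Model and Mean-Sojourn Caching

The cells are the vertices of a finite graph, and each cell stores at most $\theta$ files. The placement is fixed during a window whose length we normalize to $1$. There are $M$ MTs with a common request rate. MT $m$ requests file $f$ with probability $P_m(f)$, independently of its movement. A request is a hit if the current cell stores the file. We write $x_+=\max\{x,0\}$.

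### A. Problem Formulation

An MT follows a random *route* of cells $S_1,S_2,\dots$ with sojourn times $X_1,X_2,\dots$, where $X_1$ is the time remaining in its initial cell. Put $T_0=0$ and $T_k=X_1+\dots+X_k$.

**Assumption 1.** Given the route, the $X_k$ are independent with means $\mu_k\in(0,\infty)$, and $T_k\to\infty$ almost surely.

This covers Markov renewal mobility, with laws that may differ between MTs. Expectations are conditional on the route unless marked otherwise.

An MT that *stops* makes repeated visits of deterministic length $1$ to its last cell. An instance has *at most $h$ handovers* if every MT stops at its $(h+1)$-th visit or earlier. The value $h=\infty$ means no restriction.

The expected residence time of visit $k$ within the window is
$$r_k=\mathbb E\min\{T_k,1\}-\mathbb E\min\{T_{k-1},1\},\qquad \sum_k r_k=1 .$$
The demand for file $f$ in cell $i$ and the hit ratio of a placement $C=(C_i)$ are
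$$D_{i,f}=\frac1M\sum_{m}P_m(f)\,\mathbb E_{\text{route of }m}\Big[\sum_{k:\,S_k=i}r_k\Big],\qquad H(C)=\sum_i\sum_{f\in C_i}D_{i,f}. \tag{1}$$

A *predictor* maps a route and its means $(\mu_k)$ to nonnegative summable weights $(\hat r_k)$. Substituting them in (1) gives a predicted demand $\hat D$. The MPC placement $\hat C$ stores in each cell the $\theta$ files of largest predicted demand. Its *loss* is
$$\Delta=\max_C H(C)-H(\hat C).$$
The benchmark is thus the best placement chosen with full knowledge of the sojourn laws.

> **Algorithm 1 (mean-sojourn caching)**
> 1. For each route, set $t_0=0$ and $t_k=t_{k-1}+\mu_k$.
> 2. Set $\hat r_k=\min\{t_k,1\}-\min\{t_{k-1},1\}$.
> 3. Form $\hat D$ and apply MPC.

With one handover the weights are $\min\{\mu_1,1\}$ and $(1-\mu_1)_+$. These are the weights of [1], with the predicted handover time taken to be the mean remaining sojourn. Algorithm 1 continues that rule along the whole route.

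**Assumption 2.** Every $X_k$ is NBUE, that is,
$$\mathbb E(X_k-x)_+\le\mu_k\Pr(X_k>x)\qquad\text{for all }x\ge0. \tag{2}$$

This holds for deterministic, uniform, exponential and Erlang laws. More generally, it holds for every law with increasing failure rate, and for its remaining time at any age [6].

For a given predictor, let $\Delta_h$ be the supremum of $\Delta$ over all instances with at most $h$ handovers that satisfy both assumptions, and over all ways of breaking ties. Our examples use ties for brevity. For the two algorithms in this paper, the ties can be broken in the stated direction by replicating the MTs many times and adding one stationary MT per cell.

### B. Loss Analysis

MPC is unchanged when all weights are rescaled. The first lemma uses this freedom.

**Lemma 1.** For every predictor and every $\lambda\ge0$,
$$\Delta\le\|D-\lambda\hat D\|_1\le\sup_{\text{MTs, routes}}\|r-\lambda\hat r\|_1 .$$

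*Proof.* Let $x^*$ and $\hat x$ be the indicator vectors of an optimal placement and of $\hat C$. Since $\langle\hat D,x^*-\hat x\rangle\le0$, we have $\Delta\le\langle D-\lambda\hat D,x^*-\hat x\rangle\le\|D-\lambda\hat D\|_1$. The second inequality is the triangle inequality applied to (1). ∎

Two MTs suffice to show what the means cannot reveal.

**Proposition 1.** Every predictor has $\Delta_1\ge1/e$. Without Assumption 2, every predictor has worst-case loss $1$, even with one handover.

*Proof.* Take two cells, $\theta=1$, and two MTs, where MT $m$ requests only file $m$. Both move from the first cell to the second and stop. The first sojourn of MT 1 is exponential with mean $1$, and that of MT 2 equals $1$. Their residence times are $(1-1/e,\,1/e)$ and $(1,0)$, but every predictor gives them the same weights.

MPC may therefore store file 1 in the first cell and file 2 in the second, with hit ratio $(1-1/e)/2$. The opposite placement gives $(1+1/e)/2$.

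For the second claim, let the first sojourn of MT 1 be $1/\epsilon$ with probability $\epsilon$, and $0$ otherwise. The loss becomes $1-\epsilon$. ∎

To treat longer routes, define for $0<a<1$ and $b=1-a$
$$g(a)=a\Big[e^{-a/b}+\frac1b\int_0^a e^{-x/b-(1-x)/a}\,dx\Big]. \tag{3}$$
This function extends continuously to $g(0)=0$ and $g(1)=1/e$. For a set $A$ of visits, write $r(A)=\sum_{k\in A}r_k$, and likewise $\hat r(A)$.

**Lemma 2.** Under Assumptions 1 and 2, the weights of Algorithm 1 satisfy
$$\hat r(A)-r(A)\le g\big(\hat r(A)\big)$$
for every set $A$ of visits. For each $a\in(0,1)$, equality holds on a route with two handovers, with $A=\{2\}$ and $\hat r(A)=a$.

*Proof.* See Appendix A. ∎

Let $\bar g$ be the least concave majorant of $g$ on $[0,1]$.

**Theorem 1 (Loss of Algorithm 1).** For Algorithm 1,
$$\Delta_1=\frac1e,\qquad \Delta_h=2\bar g(1/2)\quad\text{for all }2\le h\le\infty .$$
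Moreover, $2\bar g(1/2)\ge e^{-1}+e^{-2}>1/2$.

*Proof.* See Appendix B. ∎

Numerical evaluation of (3) gives $2\bar g(1/2)\approx0.508$. The loss stops growing after two handovers because the bound in Lemma 2 involves only two sums of sojourn times, one over visits in $A$ and one over visits outside $A$.

## III. Tapered Residence Time Prediction

Theorem 1 leaves a gap between Algorithm 1 and the lower bound of Proposition 1. We now close it by changing the predictor.

### A. Tapered Prediction Model

Algorithm 1 gives full weight to a visit predicted just before the deadline, and no weight to one predicted just after it. We replace this sharp edge by a linear one. Let
$$c=\frac e2-1+\frac1e\approx0.727,\qquad w(s)=\min\Big\{1,\Big(\frac1e+c(1-s)\Big)_+\Big\}. \tag{4}$$
Thus $w=1$ on $[0,s_0]$, $w(s)=c(s_1-s)$ on $[s_0,s_1]$, and $w=0$ afterwards, where
$$s_0=1-\frac{1-1/e}{c}\approx0.131,\qquad s_1=1+\frac1{ec}\approx1.506 .$$
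Put $\tau=\int_1^\infty w=1/(2ce^2)$. The value of $c$ is chosen so that $(1-1/e)^2/(2c)+\tau=1/e$. This gives
$$\int_0^1\big(w(s)-e^{-s}\big)\,ds=\tau,\qquad \int_0^\infty w(s)\,ds=1-\frac1e+2\tau<0.82. \tag{5}$$

> **Algorithm 2 (tapered caching)**
> 1. For each route, set $\bar\mu_k=\min\{\mu_k,1\}$, $t_0=0$ and $t_k=t_{k-1}+\bar\mu_k$.
> 2. Set $\hat r_k=\int_{t_{k-1}}^{t_k}w(s)\,ds$.
> 3. Form $\hat D$ and apply MPC.

Algorithm 2 has the same inputs as Algorithm 1 and no parameter to tune. It follows each route until the sum of the capped means reaches about one and a half windows.

### B. Loss Analysis

We first spread the true residence times over the time axis used by Algorithm 2. The whole route is then described by one function obeying two inequalities.

**Lemma 3.** Under Assumptions 1 and 2, there is a measurable $u:[0,\infty)\to[0,1]$ with $\int_{t_{k-1}}^{t_k}u=r_k$ for all $k$, whose primitive $U(s)=\int_0^su$ satisfies
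$$0\le1-U(s)\le u(s)\le\frac{U(s)}s\qquad\text{for almost all }s>0. \tag{6}$$

*Proof.* See Appendix C. ∎

The next lemma is the main step.

**Lemma 4.** Every measurable $u:[0,\infty)\to[0,1]$ satisfying (6) obeys
$$\int_0^\infty|u(s)-w(s)|\,ds\le\frac1e .$$

*Proof.* See Appendix D. ∎

Both $\mathbf 1_{[0,1]}$ and $e^{-s}$ satisfy (6), and their $L^1$ distance is $2/e$. Lemma 4 therefore says that the trapezoid is the center of a smallest $L^1$ ball containing all solutions of (6).

**Theorem 2 (Optimality of Algorithm 2).** Under Assumptions 1 and 2, Algorithm 2 satisfies $\|r-\hat r\|_1\le1/e$ on every route. Hence, for every network, cache size and set of preferences,
$$H(\hat C)\ge\max_CH(C)-\frac1e .$$
For each $1\le h\le\infty$, Algorithm 2 has $\Delta_h=1/e$, and no predictor has a smaller $\Delta_h$.

*Proof.* By Lemmas 3 and 4,
$$\|r-\hat r\|_1=\sum_k\Big|\int_{t_{k-1}}^{t_k}(u-w)\Big|\le\frac1e .$$
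Apply Lemma 1 with $\lambda=1$. Proposition 1 gives the matching lower bound. ∎

The guarantee combines directly with a preference learning method.

**Corollary 1 (Learned preferences).** If Algorithm 2 uses estimates $\hat P_m$ with $\frac1M\sum_m\|\hat P_m-P_m\|_1\le\eta$, then $\Delta\le1/e+0.82\,\eta$.

*Proof.* By (1) and (5), the estimates change $\hat D$ by at most $0.82\,\eta$ in $\ell_1$. Apply the first inequality of Lemma 1, whose proof holds for any $\hat D$. ∎

## IV. Example and Discussion

### A. A Ring of Four Cells

Consider four cells in a ring, two files and $\theta=1$. One MT starts in each cell, moves clockwise twice and stops. It requests only the file given by the parity of its initial cell.

Let $E$ be exponential with mean $1/2$. The first sojourn equals $E$ if $E\le1/2$, and equals $1$ otherwise. The second is an independent exponential with mean $1/2$. Both are NBUE with mean $1/2$. The formulas above give the following values.

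| | First cell | Second cell | Third cell | Hit ratio |
|---|---|---|---|---|
| True residence times | 0.500 | 0.248 | 0.252 | 0.752 |
| Algorithm 1 | 0.500 | 0.500 | 0 | 0.248 (worst tie) |
| Algorithm 2 | 0.450 | 0.275 | 0.093 | 0.752 |

In each cell, one file is requested by the MTs that start or end there, and the other by the MT passing through. Algorithm 1 predicts equal demand for the two files, although the true demands differ by a factor of about three. Algorithm 2 finds the optimal placement.

Algorithm 2 is not better on every instance. For example, Algorithm 1 is exact when all sojourn times are deterministic.

### B. General Sojourn Laws and Other Policies

Heavy-tailed sojourn times violate Assumption 2. Proposition 1 shows that the means alone guarantee nothing once this assumption is dropped. Truncating before averaging, as in [9], restores a bound.

**Proposition 2.** Under Assumption 1 alone, run Algorithm 1 with $\mathbb E\min\{X_k,1\}$ in place of $\mu_k$. Its worst-case loss over all instances is exactly $1/\sqrt e$.

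*Proof.* See Appendix E. ∎

Theorem 2 proves optimality among predictors for MPC, the policy used in [1]. Other policies that see only the routes, means and preferences can improve the worst-case loss by at most a factor of two, even if they are centralized and randomized. To see this, take the first instance of Proposition 1 and choose at random which MT has the exponential sojourn. Every such policy has expected hit ratio at most $1/2$, so it loses at least $1/(2e)$.

## V. Conclusions

For NBUE sojourn times, substituting the means costs MPC a hit ratio of up to $1/e$ with one handover, and up to about $0.508$ with two or more. Capped means and a fixed trapezoidal window reduce the worst case to the optimal value $1/e$ for routes of any length. We have not determined the optimal loss for policies other than MPC, which lies between $1/(2e)$ and $1/e$. The best use of truncated means for arbitrary laws also remains open.

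## Appendix A: Proof of Lemma 2

We first recall a classical bound [6], [7]. By (2), the function $\pi(x)=\mathbb E(X_k-x)_+$ satisfies $\pi'\le-\pi/\mu_k$ almost everywhere, so $\pi(x)\le\mu_ke^{-x/\mu_k}$. If $Y$ is a finite sum of NBUE variables and $y=\mathbb EY$, then $(Y-x)_+\le\sum_k(X_k-x\mu_k/y)_+$. Hence
$$\mathbb E(Y-x)_+\le ye^{-x/y},\qquad \mathbb E\min\{Y,x\}\ge y\,(1-e^{-x/y}). \tag{7}$$
The last expression is nondecreasing in $y$. The first inequality implies that every convex function has expectation under $Y$ at most its expectation under the exponential law of mean $y$ [11, Sec. 3.A].

Let $a=\hat r(A)$ and $b=1-a$. The case $a=0$ is trivial, so assume $a>0$. Removing visits with $\hat r_k=0$ from $A$ preserves $a$ and does not increase $r(A)$. We may thus assume that $A$ has a last element $n$, with $t_{n-1}<1$. Put
$$Y=\sum_{k\in A}X_k,\qquad Z=\sum_{k<n,\ k\notin A}X_k .$$
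These are independent, with $\mathbb EY\ge a$ and $\mathbb EZ\le b$.

If $T_n\le1$, the time spent in $A$ during the window is $Y$. Otherwise the first $n$ visits cover the window, and those outside $A$ take at most $Z$ of it. Therefore
$$r(A)\ge\mathbb E\min\{Y,(1-Z)_+\}. \tag{8}$$
Conditioning on $Z$ and using (7), we obtain
$$a-r(A)\le a\,\mathbb Ev(Z),\qquad v(x)=e^{-(1-x)_+/a}.$$
If $a=1$, then $Z=0$ and the bound is $1/e$. Otherwise add a constant to $Z$ so that its mean is $b$. This does not decrease $\mathbb Ev(Z)$, and (7) still applies.

We bound $\mathbb Ev(Z)$ through a convex majorant, a device familiar from optimal persuasion [12]. Let $\bar v$ equal $v$ on $[0,a]$, and follow the line through $(a,v(a))$ and $(1,1)$ on $[a,\infty)$. Since $v$ is convex on $[0,1]$ and constant afterwards, $\bar v$ is convex and $\bar v\ge v$.

Let $E$ be exponential with mean $b$, and define
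$$Z_a=\begin{cases}E,&E\le a,\\ 1,&E>a.\end{cases}$$
Since $\mathbb E[E\mid E>a]=1$, we have
$$\mathbb Ev(Z)\le\mathbb E\bar v(Z)\le\mathbb E\bar v(E)=\mathbb Ev(Z_a)=g(a)/a .$$
This proves the inequality and also shows that $g(a)\le a$.

For equality, note that $Z_a$ has mean $b$. Its mean remaining life is $b$ at ages $x\le a$, and $1-x<b$ at ages $a<x<1$. So $Z_a$ is NBUE. Take $X_1=Z_a$, let $X_2$ be exponential with mean $a$, and let the MT stop at its third visit. Then $\hat r_2=a$ and $r_2=a-a\,\mathbb Ev(Z_a)=a-g(a)$. ∎

## Appendix B: Proof of Theorem 1

*One handover.* By (7), $r_1\ge(1-1/e)\min\{\mu_1,1\}$. By Jensen's inequality, $r_2=\mathbb E(1-X_1)_+\ge\hat r_2$. Thus $r\ge\lambda\hat r$ componentwise for $\lambda=1-1/e$, and $\|r-\lambda\hat r\|_1=1/e$. Lemma 1 and Proposition 1 give $\Delta_1=1/e$.

*Upper bound for any $h$.* Let $\kappa$ be the slope of a supporting line of $\bar g$ at $1/2$. Since $0\le\bar g(a)\le a$, we have $\kappa\le2\bar g(1/2)\le1$. Take $\lambda=1-\kappa$, $A=\{k:\lambda\hat r_k>r_k\}$ and $a=\hat r(A)$. Both $r$ and $\hat r$ sum to one, so Lemma 2 gives
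$$\|r-\lambda\hat r\|_1=\kappa+2\big(\lambda a-r(A)\big)\le\kappa+2\big(g(a)-\kappa a\big)\le2\bar g(1/2).$$
Now apply Lemma 1.

*Lower bound for $h=2$.* Choose $a_1,\dots,a_n\in(0,1)$ with average $1/2$, and put $\gamma=\frac1n\sum_jg(a_j)$. Use the ring of Section IV-A with $n$ MTs starting in each cell. Give the $j$-th of them the extremal laws of Lemma 2 for $a=a_j$.

In every cell the two files have equal predicted demand, because $\sum_ja_j=\sum_j(1-a_j)$. Storing the file of the MTs passing through gives hit ratio $1/2-\gamma$. Storing the other file gives $1/2+\gamma$. Hence $\Delta_2\ge2\gamma$.

Since $g$ is continuous, the supremum of $\gamma$ over these choices is $\bar g(1/2)$. Finally, (3) gives $2g(1/2)=e^{-1}+e^{-2}$. ∎

## Appendix C: Proof of Lemma 3

Put $q_k=\Pr(T_k<1)$ and $\varphi_k=\mathbb E(1-T_k)_+$. Then $q_k$ is nonincreasing, $\varphi_k\le q_k$, and $r_k=\varphi_{k-1}-\varphi_k$. Also $r_k=\mathbb E\min\{X_k,R\}$, where $R=(1-T_{k-1})_+\in[0,1]$ is independent of $X_k$. We claim that
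$$\bar\mu_kq_k\le r_k\le\bar\mu_kq_{k-1},\qquad r_k\ge\varphi_{k-1}\big(1-e^{-\bar\mu_k}\big). \tag{9}$$

By (2), $\mathbb E\min\{X_k,x\}\ge\mu_k\Pr(X_k\le x)$, which gives the first inequality. The second holds because $\min\{X_k,R\}\le\min\{X_k,1\}\mathbf 1\{R>0\}$.

For the third, concavity in $R$ and (7) give
$$r_k\ge\varphi_{k-1}\,\mathbb E\min\{X_k,1\}\ge\varphi_{k-1}\,\bar\mu_k\big(1-e^{-1/\bar\mu_k}\big).$$
For $0<x\le1$ we have
$$xe^{-1/x}\le\frac{x^2}e\le x^2\int_0^1(1-y)e^{-xy}\,dy=e^{-x}-1+x .$$
Thus $x(1-e^{-1/x})\ge1-e^{-x}$, and (9) follows.

Assumption 1 implies $t_k\to\infty$. On $[t_{k-1},t_k)$, write $x=s-t_{k-1}$ and define
$$u(s)=(1-\beta_k)\,\varphi_{k-1}e^{-x}+\beta_k\,q_{k-1}.$$
By (9), we can choose $\beta_k\in[0,1]$ so that the integral over this interval is $r_k$. Then $U(t_k)=1-\varphi_k$, so $U\le1$.

On this interval $u$ is nonincreasing and $\varphi_{k-1}e^{-x}\le u(s)\le q_{k-1}$. Integrating the lower bound gives
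$$1-U(s)\le\varphi_{k-1}e^{-x}\le u(s).$$
The first inequality of (9) gives $U(t_{k-1})\ge t_{k-1}q_{k-1}$. Hence $U(s)\ge t_{k-1}q_{k-1}+xu(s)\ge su(s)$. ∎

## Appendix D: Proof of Lemma 4

Put $\varphi=1-U$ and $p=U/s$. Almost everywhere,
$$\varphi'=-u,\qquad p'=-\frac{p-u}s,\qquad \varphi\le u\le p .$$
In particular $\varphi\le e^{-s}$ and $\int_0^\infty u=1$. By (5),
$$\int_0^\infty|u-w|=\frac1e-2\tau+2\int_0^\infty(w-u)_+ .$$
It suffices to prove
$$\int_0^\infty(w-u)_+\le\tau. \tag{10}$$
We use a verification argument from optimal control. The remaining part of the integral in (10) will be bounded by the larger of two quantities, which come from the extreme continuations $u=\varphi$ and $u=p$.

**Step 1: States.** The function $w$ is concave on $[0,s_1]$ and agrees with $e^{-s}$ at $0$ and $1$. So $w>e^{-s}$ on $(0,1)$ and $w<e^{-s}$ on $(1,\infty)$. Also $c(s_1-s_0)=1$, so $cs_1>1$.

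Call $(s,\varphi)$ a *state* if $s>0$ and $(1-s)_+\le\varphi\le e^{-s}$, and associate with it $p=(1-\varphi)/s\le1$. Since $p\ge(1-e^{-s})/s\ge e^{-s/2}$, every state satisfies
$$\varphi\le p^2,\qquad\varphi<p. \tag{11}$$
If a state has $\varphi=w(s)$ and $s\le s_1$, then $s\ge1$ and
$$p=\frac{c(s-s_0)}s\le\frac1{s_1}<c. \tag{12}$$
Call a state *active* if $0<\varphi<w(s)$. Define
$$V_1=\max_{z\ge s}\int_s^z\big(w(y)-\varphi e^{s-y}\big)\,dy,\qquad V_2=\int_s^\infty\big(w(y)-p\big)_+dy+\int_{1/p}^\infty w(y)\,dy,$$
and let $V=\max\{V_1,V_2\}$. As $s\downarrow0$, both $\varphi$ and $p$ tend to $1$. By (5), both $V_1$ and $V_2$ then tend to $\tau$.

Let $s^*\in[1,s_1]$ be the first positive time at which the state of our trajectory is not active. If $\varphi(s^*)=0$, then $V_1(s^*)=\int_{s^*}^\infty w$. If $\varphi(s^*)=w(s^*)$, then (12) and the monotonicity of $p$ give $u<c$ from then on, so $u\ge\varphi\ge w$ from then on. In both cases
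$$\int_{s^*}^\infty(w-u)_+\le V(s^*). \tag{13}$$

**Step 2: Derivatives.** At an active state, the integrand of $V_1$ is concave on $[s,s_1]$, positive at $s$, and negative from $s_1$ on. Its unique zero $z\in(s,s_1)$ is the maximizer. Write
$$x=z-s,\qquad \omega=w(1/p),\qquad t=\max\Big\{s,\ s_0+\frac{1-p}c\Big\},$$
and abbreviate $w=w(s)$. The first integral in $V_2$ equals $\int_s^t(w(y)-p)\,dy$.

Both $V_1$ and $V_2$ are continuously differentiable on the active states. Along a trajectory, $V_j'+(w-u)_+=E_j(u)$ almost everywhere, where
$$E_1(u)=\varphi e^{-x}+u(1-e^{-x})-\min\{u,w\},$$
$$E_2(u)=(w-u)_+-(w-p)_++\frac{p-u}{s}\Big(t-s-\frac{\omega}{p^2}\Big).$$
Both are convex in $u$, and $E_1(\varphi)=E_2(p)=0$. The next two steps control the other endpoints.

**Step 3: If $E_1(p)>0$, then $V_1<V_2$.** If $p\le w$, then $E_1(p)=(\varphi-p)e^{-x}<0$. So the hypothesis forces $w<p\le1$, and the taper is linear on $[s,s_1]$.

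Put $v=s_1-z$ and $d=v(e^x-1-x)/x$. Since $\varphi e^{-x}=w(z)=cv$, we find
$$E_1(p)=p(1-e^{-x})-cx,\qquad V_1=cx\Big(\frac x2-d\Big).$$
As $V_1>0$, we have $d<x$. The hypothesis $E_1(p)>0$ gives $\varphi/p<v(e^x-1)/x=v+d$. Since $1/p=s+\varphi/p$, it follows that $s_1-1/p>x-d$. Therefore
$$V_2\ge\frac c2\Big(s_1-\frac1p\Big)^2>\frac c2(x-d)^2\ge V_1 .$$

**Step 4: If $E_2(\varphi)>0$, then $V_2<V_1$.** We first determine the sign of $E_2(\varphi)$. If $p\le1/s_1$, then $\omega=0$ and $E_2(\varphi)\ge\min\{w,p\}-\varphi>0$.

Suppose $p>1/s_1$, and put $\psi=1-pt$. Both $t$ and $1/p$ lie in $[s_0,s_1]$, so $w(t)=\omega+c\psi/p$. Substitution gives
$$w(t)-\psi-\frac{(p-\psi)\,\omega}{p^2t}=\frac{\psi}{p^2t}\Big[(1-p)\omega-(p-c)pt\Big]. \tag{14}$$

- If $t=s$, then $\psi=\varphi>0$ and the left side of (14) is $E_2(\varphi)$.
- If $t>s$, then $w(t)=p>1/e$, so $t<1$ and $0<\psi<\varphi<p$. The left side of (14) is $(p-\psi)(t-\omega/p^2)/t$, while $E_2(\varphi)=(p-\varphi)(t-\omega/p^2)/s$.

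In both cases $E_2(\varphi)$ has the sign of the bracket in (14). Consequently, $E_2(\varphi)>0$ exactly when either $p\le c$, or $c<p<1$ and
$$\frac{p-c}{\omega}\cdot\frac{pt}{1-p}<1. \tag{15}$$

Now follow the auxiliary trajectory $y\mapsto\varphi e^{s-y}$, which corresponds to $u=\varphi$, from $s$ to $z$. Its states are active before $z$, and $p$ decreases along it. We show that both positive factors in (15) are nonincreasing along it while $p>c$.

The first factor equals $p(p-c)/\big(c(s_1p-1)\big)$. Its derivative in $p$ has the sign of $s_1p^2-2p+c$, which is positive because $cs_1>1$.

The second factor equals
$$\max\Big\{\frac{1-\varphi}{1-p},\ \frac{ps_0}{1-p}+\frac pc\Big\}.$$
The second entry increases with $p$. Along the auxiliary trajectory, the logarithmic derivative of the first entry at a state $(s,\varphi)$ is
$$\frac{\varphi}{sp}-\frac{p-\varphi}{s(1-p)}=\frac{\varphi-p^2}{sp(1-p)},$$
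which is nonpositive by (11).

Thus the condition $E_2(\varphi)>0$ persists until $z$. Along this trajectory,
$$(V_2-V_1)'=E_2(\varphi)-E_1(\varphi)>0 .$$
At time $z$ the state has $\varphi=w(z)$ and $V_1=0$. Also $V_2=0$ there, by (11) and (12). Hence $V_2<V_1$ at the initial state.

**Step 5: Conclusion.** Return to the given trajectory, along which $V$ is locally Lipschitz on $(0,s^*)$. At almost every such $s$, we have $V'=V_j'$ for an index $j$ with $V_j=V$.

For that index, Steps 2–4 give $E_j(\varphi)\le0$ and $E_j(p)\le0$. Convexity then gives $E_j(u)\le0$. So $V'+(w-u)_+\le0$ almost everywhere, and
$$\int_0^{s^*}(w-u)_+\le\tau-V(s^*).$$
Adding (13) proves (10). ∎

## Appendix E: Proof of Proposition 2

Replacing each $X_k$ by $\min\{X_k,1\}$ leaves $r$ unchanged. We may therefore assume $X_k\in[0,1]$.

The derivation of (8) used only Assumption 1. In its notation, $(1-Y)_+\le\prod_{k\in A}(1-X_k)$, so
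$$\mathbb E\min\{Y,1\}\ge1-\prod_{k\in A}(1-\mu_k)\ge1-e^{-a}.$$
Also $\min\{Y,x\}\ge x\min\{Y,1\}$ for $x\in[0,1]$, and $\mathbb E(1-Z)_+\ge a$. Hence (8) gives $a-r(A)\le ae^{-a}$. This function is concave on $[0,1]$. The upper bound argument of Appendix B, applied to it in place of $g$, gives $\Delta\le e^{-1/2}$.

For the lower bound, take a complete graph with two classes of $n\ge2$ cells, two files and $\theta=1$. One MT starts in each cell and requests only the file of its class. It stays for time $1/2$, and then visits all $n$ cells of the other class. Each of these visits lasts $1$ with probability $1/(2n)$, and $0$ otherwise. Finally, it stops in another cell of its own class.

The two files have equal predicted demand in every cell. Storing in each cell the file of the other class gives hit ratio
$$\alpha_n=\frac12\Big[1-\Big(1-\frac1{2n}\Big)^n\Big],$$
and the opposite placement gives $1-\alpha_n$. The difference tends to $e^{-1/2}$. ∎

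## References

[1] Y. Ye, M. Xiao, and M. Skoglund, "Mobility-aware content preference learning in decentralized caching networks," arXiv:1908.08576, 2019.

[2] K. Poularakis and L. Tassiulas, "Exploiting user mobility for wireless content delivery," in *Proc. IEEE ISIT*, 2013.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," *IEEE Trans. Wireless Commun.*, vol. 16, 2017.

[4] J.-K. Lee and J. C. Hou, "Modeling steady-state and transient behaviors of user mobility: Formulation, analysis, and application," in *Proc. ACM MobiHoc*, 2006.

[5] Y. Ye, M. Xiao, Z. Zhang, and Z. Ma, "Performance analysis of mobility prediction based proactive wireless caching," in *Proc. IEEE WCNC*, 2018.

[6] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[7] B. Klefsjö, "The HNBUE and HNWUE classes of life distributions," *Naval Res. Logist. Quart.*, vol. 29, 1982.

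[8] R. H. Möhring, A. S. Schulz, and M. Uetz, "Approximation in stochastic scheduling: The power of LP-based priority policies," *J. ACM*, vol. 46, 1999.

[9] B. C. Dean, M. X. Goemans, and J. Vondrák, "Approximating the stochastic knapsack problem: The benefit of adaptivity," *Math. Oper. Res.*, vol. 33, 2008.

[10] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems," *Inf. Process. Lett.*, vol. 97, 2006.

[11] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[12] P. Dworczak and G. Martini, "The simple economics of optimal persuasion," *J. Political Economy*, vol. 127, 2019.
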